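# A Sharp Threshold for Lifted Inference with Distinct Soft Evidence on Every Pair

Claude

*Autonomous unpublished manuscript*

## Abstract

Evidence on a binary predicate is usually regarded as the limit of lifted inference. It leaves a complete graph with a different potential on every edge, and the known polynomial-time lifted methods need the evidence to have bounded rank or bounded treewidth. We show that the model itself can make unstructured evidence tractable. To a two-variable Markov logic network and a range of permitted evidence we attach a number $\kappa$, its *attraction*. If $\kappa>0$, then with unrelated evidence on all $n$ objects and all pairs, exact MAP inference takes polynomial time and exact sampling takes expected polynomial time. Moreover, $\ell$ bits of the partition function or of any marginal can be computed deterministically in time $n^{O(1)}2^{O(\sqrt\ell)}$. For the partition function, this dependence on $\ell$ is optimal under the Exponential Time Hypothesis. If $\kappa<0$, then MAP inference is NP-hard, and so is approximating the partition function within a factor $\exp(n^{2-\delta})$. The algorithms extend to potentials of higher arity and to randomly perturbed hard evidence.

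## 1 Introduction

Lifted inference gains its speed by treating interchangeable objects as a group. Evidence makes objects different, so a central question is how much evidence it can withstand. Bui, Huynh, and de Salvo Braz (2012) showed that the symmetry of a model before evidence remains useful when every grounding of one unary predicate receives its own soft evidence. They left open the case of non-unary predicates.

The answer has since appeared to be negative. Conditioning on binary evidence is #P-hard (Van den Broeck and Davis 2012), and the positive results restrict the structure of the evidence. They do not cover a link predictor that reports a separate probability for every pair of people.

This paper shows that such evidence is tractable for a large class of models, and locates the boundary of that class. Consider two objects of type $a$, and ask whether changing one to type $b$ encourages the other to follow. Suppose that it always does, for all types $a,b$ that the binary evidence can distinguish. Then inference is tractable for any fixed number of types and arbitrary unary evidence. If some permitted evidence makes it discourage the other, inference is NP-hard. The two "Friends & Smokes" networks in the experiments of Bui et al. fall on opposite sides of this boundary.

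The method rests on a feature of first-order models that is normally a cost: a formula couples *all* pairs of objects. Changing $s$ objects together then gains about $\kappa s^2/2$, so a probable state cannot contain many objects that are nearly indifferent between two types. We use this fact at every scale to list polynomially many coarse descriptions of the state that carry almost all the posterior probability. Given one description, what remains is an exchangeable model with unary evidence, which is the situation of Bui et al.

Section 2 gives background. Section 3 states the threshold theorem and treats MAP, the partition function and marginals in turn. Section 4 gives examples, and the appendix contains the remaining proofs.

## 2 Background

### 2.1 Two-Variable Models with Evidence

Fix a Markov logic network (MLN) (Richardson and Domingos 2006) over unary and binary predicates. Its formulas have no quantifiers or constants and at most two variables. Formulas with two variables have finite weights.

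The **type** of an object is the truth assignment to the ground atoms that mention only that object. Let $Q$ be the set of types allowed by the hard formulas, and let $q=|Q|$. A **state** is a vector $\sigma\in Q^n$, and $\#\sigma$ is its histogram. We write $\sigma^{S\to b}$ for the result of giving type $b$ to all objects in $S$.

Each object receives an arbitrary non-negative evidence factor on its type. Each pair receives an evidence factor on its atoms, chosen from a permitted family. Given $\sigma$, the remaining atoms can be summed out pair by pair. The posterior is therefore $P(\sigma)=e^{H(\sigma)}/Z$, where

$$H(\sigma)=\sum_i h_i(\sigma_i)+\sum_{i<j}J^{ij}(\sigma_i,\sigma_j).\tag{1}$$

The values $h_i(a)\in\mathbb R\cup\{-\infty\}$ are arbitrary, subject to $Z>0$. Each $J^{ij}$ belongs to the set $\mathcal J$ of $q\times q$ matrices that permitted evidence can produce.

We assume that $\mathcal J$ is bounded and closed under transposition. Both hold if every binary atom receives a factor $p$ when true and $1-p$ when false, with $p$ chosen freely from a fixed subset of $[0,1]$. The numbers $e^{h_i(a)}$ and $e^{J(a,b)}$ are rational, and running times omit a factor polynomial in their bit length. MAP inference means maximizing $H$.

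### 2.2 Lifted Inference and Dense Models

Without binary evidence, two-variable models admit polynomial-time inference (Van den Broeck 2011; Van den Broeck and Davis 2012; Niepert and Van den Broeck 2014). Binary evidence is known to be tractable when it has bounded Boolean rank (Van den Broeck and Darwiche 2013) or bounded treewidth (Kůla et al. 2025). The evidence considered here can have full rank and treewidth $n-1$.

Known ground methods do not cover (1) either. With two labels and attractive potentials, MAP is a minimum cut problem (Greig, Porteous, and Seheult 1989). With three labels it contains the NP-hard multiway cut problem (Dahlhaus et al. 1994). Already for two labels, approximating $Z$ with arbitrary fields is equivalent to approximately counting independent sets in bipartite graphs (Goldberg and Jerrum 2007), for which Liu and Yin (2026) give an $\exp(\tilde O(n^{1/3}))$ algorithm.

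Koehler, Lee, and Risteski (2022) treat Ising models in which all but constantly many eigenvalues lie in an interval of length one. Independent evidence of constant strength spreads the spectrum over a width of order $\sqrt n$. Narang (2026) treats low-temperature Potts models without fields on graphs of low threshold rank.

Our algorithm borrows three ideas. The closest is to settle clear-cut variables and recurse on the others, as in the approximation schemes of Giotis and Guruswami (2006) and Karpinski and Schudy (2009). We carry such a recursion through logarithmically many scales and obtain exact answers. The second is low-rank approximation of dense matrices (Frieze and Kannan 1999). The third is that stability under collective moves limits the number of nearly indifferent sites, as in the Coulomb gap argument of Efros and Shklovskii (1975).

## 3 Lifted Inference with Distinct Evidence on Pairs

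For a matrix $J$, put

$$\Delta_J(a,a';b,b')=J(a,b)-J(a,b')-J(a',b)+J(a',b').$$

This is the interaction between changing one object from $a$ to $a'$ and another from $b$ to $b'$.

**Definition 1.** Write $a\sim a'$ if, for all $b,b'$, the value $\Delta_J(a,a';b,b')$ is the same for every $J\in\mathcal J$. This is an equivalence relation, and we call its blocks **classes**. The **attraction** is

$$\kappa(\mathcal J)=\inf\{\Delta_J(a,b;a,b): J\in\mathcal J,\ a\not\sim b\},$$

with $\kappa(\mathcal J)=+\infty$ if there is only one class.

**Theorem 1.** *Fix $\mathcal J$ and consider all models (1).*

*(a) If $\kappa(\mathcal J)>0$, a MAP state can be found in deterministic polynomial time, and an exact sample can be drawn in expected polynomial time. For every $\ell\ge1$, both $Z$ and the marginal of every ground atom can be computed within relative error $2^{-\ell}$ in deterministic time $n^{O(1)}2^{O(\sqrt\ell)}$.*

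*(b) If $\kappa(\mathcal J)<0$, it is NP-hard to find a MAP state, to approximate $Z$ within a factor $\exp(n^{2-\delta})$ for any fixed $\delta>0$, and to approximate the marginals $P(\sigma_i=a)$ within additive error $1/(4q)$.*

*(c) With one class, $Z$ can be computed exactly in polynomial time. With more than one class this is #P-hard, and under the Exponential Time Hypothesis relative error $2^{-\ell}$ cannot be achieved in time $n^{O(1)}2^{o(\sqrt\ell)}$.*

Part (a) puts no sign condition on the other values of $\Delta_J$, so the model may be frustrated. Types within a class may also repel each other. We prove the algorithmic claims in this section and the hardness claims in the appendix.

### 3.1 The Symmetry That Survives the Evidence

We work in a more general setting. Fix $r\ge2$ and any partition of $Q$ into classes. Write $[a]$ for the class of $a$. A **labeling** assigns a class to each object, and $[\sigma]$ is the labeling of $\sigma$. Consider

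$$H(\sigma)=\sum_ih_i(\sigma_i)+G(\sigma),\qquad G(\sigma)=\Phi(\#\sigma)+\sum_{|A|=r}E_A([\sigma]),\tag{2}$$

where $A$ ranges over sets of objects, $E_A$ depends only on the classes of the objects in $A$, and $\Phi$ is any real function. The exponentials of all potentials are given as rational tables. In particular, $e^\Phi$ is the counting representation of an exchangeable prior, and may come from any lifted inference method.

**Definition 2.** For $\kappa>0$ and $\Lambda,D\ge1$, model (2) is **$(\kappa,\Lambda,D)$-cohesive** if the following hold.

(C1) $|E_A|\le\Lambda\kappa n^{2-r}$ for all $A$.

(C2) For all $\sigma$, all $a,b$ in different classes and all $S\subseteq\sigma^{-1}(a)$,

$$G(\sigma^{S\to b})-G(\sigma)\ \ge\ \sum_{i\in S}\bigl(G(\sigma^{i\to b})-G(\sigma)\bigr)+\frac\kappa2|S|(|S|-D).$$

Cohesion does not depend on the $h_i$. Throughout, $q$, $r$ and $\Lambda$ are constants, and the algorithms are given $\kappa$ and $D$.

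**Lemma 1.** *Every model (1) has the form (2), with $r=2$ and the classes of Definition 1. For fixed $0<\kappa\le\kappa(\mathcal J)$ it is $(\kappa,\Lambda,1)$-cohesive for a constant $\Lambda$.*

*Proof.* Let $\bar a$ be a fixed representative of $[a]$, and let $o$ be a fixed type. Define $\Psi_J$ by

$$J(a,b)=J(\bar a,\bar b)+\bigl(J(a,o)-J(\bar a,o)\bigr)+\bigl(J(o,b)-J(o,\bar b)\bigr)+\Psi_J(a,b).$$

Expanding gives $\Psi_J(a,b)=\Delta_J(a,\bar a;b,o)+\Delta_{J^{\mathsf T}}(b,\bar b;\bar a,o)$. So $\Psi_J$ is the same matrix $\Psi$ for all $J\in\mathcal J$. It is symmetric because $\Psi_{J^{\mathsf T}}=\Psi_J^{\mathsf T}$.

Hence $\sum_{i<j}\Psi(\sigma_i,\sigma_j)$ is a function $\Phi$ of the histogram. The terms $J^{ij}(\bar a,\bar b)$ give bounded potentials $E_{\{i,j\}}$, and the other terms are unary. Finally,

$$G(\sigma^{S\to b})-G(\sigma)-\sum_{i\in S}\bigl(G(\sigma^{i\to b})-G(\sigma)\bigr)=\sum_{i<j\text{ in }S}\Delta_{J^{ij}}(a,b;a,b),\tag{3}$$

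which is at least $\kappa\binom{|S|}2$. $\square$

Once the labeling is known, the evidence on tuples contributes a constant. The rest is the computation of Bui et al., with several types in place of two.

**Lemma 2.** *Given a labeling $\tau$, one can sum and maximize $e^{H(\sigma)}$ over $\{\sigma:[\sigma]=\tau\}$ in polynomial time, and sample from these weights in expected polynomial time.*

*Proof.* The sum is

$$e^{\sum_AE_A(\tau)}\sum_m e^{\Phi(m)}\,[z^m]\prod_{i=1}^n\ \sum_{a:[a]=\tau_i}e^{h_i(a)}z_a,$$

where $m$ ranges over histograms and $[z^m]$ extracts a coefficient. Multiply in one factor at a time, keeping at most $(n+1)^q$ coefficients. Replacing sums by maxima gives the maximum. Tracing back through the table gives a maximizer or a sample. $\square$

This proves the one-class case of Theorem 1(c). It remains to find the labelings that matter.

### 3.2 Posterior of a Cohesive Model

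For a state with $H(\sigma)>-\infty$, define the **costs** and the **margin** of object $i$ by

$$c_i(b)=\frac{H(\sigma)-H(\sigma^{i\to b})}{\kappa},\qquad \mu_i=\min_{b:[b]\ne[\sigma_i]}c_i(b).$$

An empty minimum is $+\infty$. Write $\mu_i^-=\max(-\mu_i,0)$.

**Definition 3.** The state $\sigma$ is **$(K,t)$-decisive** if

(D1) at most $K(x+t)$ objects have $\mu_i\le x$, for every $x\ge0$, and

(D2) $\sum_i\mu_i^-\le Kt^2$.

**Lemma 3.** *In a cohesive model, let $H(\sigma)>-\infty$ and $T,B\ge0$. Suppose that*

$$H(\sigma^{S\to b})-H(\sigma)\le\kappa(T|S|+B)\tag{4}$$

*for all $a,b$ in different classes and all $S\subseteq\sigma^{-1}(a)$. Then $\sigma$ is $(4q^2,t)$-decisive for every $t\ge D+T+\sqrt B$.*

*Proof.* Fix $a,b$. Let $S\subseteq\sigma^{-1}(a)$ consist of $s$ objects with finite $c_i(b)$. By (C2) and (4),

$$\sum_{i\in S}c_i(b)\ge\frac{s^2}2-\Bigl(\frac D2+T\Bigr)s-B\ge\frac{s^2}4-t^2 .$$

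For the set of objects with $c_i(b)\le x$, this gives $s^2/4\le xs+t^2$, so $s\le4x+2t$. For the set with $c_i(b)<0$, it gives $\sum_S|c_i(b)|\le t^2$. Now sum over the pairs $(a,b)$. $\square$

The next theorem is the main step.

**Theorem 2.** *Fix $K\ge1$. Given a $(\kappa,\Lambda,D)$-cohesive model and $t\ge D+4\Lambda$, one can compute in deterministic time $n^{O(1)}2^{O(t)}$ a list containing the labeling of every $(K,t)$-decisive state.*

Its proof uses a standard form of low-rank approximation.

**Lemma 4.** *Fix $\theta\in(0,1)$. Given an $s\times u$ matrix $M$ with entries in $[-\lambda,\lambda]$, one can compute in polynomial time a constant number of vectors with the following property. For every $z\in[0,1]^u$, one of them is within $\theta\lambda u$ of $Mz$ in all but $\theta s$ coordinates.*

*Proof.* Put $\delta=\theta^{3/2}/3$ and $R=\lambda u\sqrt s$. Let $M_1$ be the truncation of the singular value decomposition of $M$ to rank $\lceil\delta^{-2}\rceil$. Since $\|M\|_F\le\lambda\sqrt{su}$, we have $\|(M-M_1)z\|_2\le\delta R$ and $\|M_1z\|_2\le R$.

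Output a $\delta R$-net of the ball of radius $R$ in the range of $M_1$. Its size depends only on $\theta$. Allowing a further $\delta R$ for finite precision, some output is within Euclidean distance $3\delta R$ of $Mz$. At most $(3\delta R)^2/(\theta\lambda u)^2=\theta s$ coordinates can then differ by more than $\theta\lambda u$. $\square$

*Proof of Theorem 2.* Divide all potentials by $\kappa$, so that $\kappa=1$. Fix a decisive state $\sigma$. The algorithm tries all histograms, so assume that it knows $m=\#\sigma$.

**Guessing classes.** For a labeling $\tau$ and a class $\alpha$, define the field

$$\varphi^\tau_i(\alpha)=\sum_{A\ni i}E_A(\tau^{i\to\alpha}).$$

Two objects lie together in at most $n^{r-2}$ sets $A$. By (C1), changing $\tau$ in $k$ places therefore changes each field by at most $2\Lambda k$.

Let $L_i=\{a:m_a\ge1,\ h_i(a)>-\infty\}$. For $a,b\in L_i$ in different classes, put

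$$c_i(a,b)=\Phi(m)-\Phi(m-\mathbf e_a+\mathbf e_b)+h_i(a)-h_i(b)+\varphi_i^{[\sigma]}([a])-\varphi_i^{[\sigma]}([b]),\tag{5}$$

where $\mathbf e_a$ is a unit vector. Then $c_i(\sigma_i,b)=c_i(b)$, and

$$c_i(a,b)+c_i(b,a)=2\Phi(m)-\Phi(m-\mathbf e_a+\mathbf e_b)-\Phi(m+\mathbf e_a-\mathbf e_b)\le t.\tag{6}$$

For the inequality, apply (C2) with $|S|=2$ to a state with histogram $m+\mathbf e_a-\mathbf e_b$. The second difference of $G$ is at least $2-D$, and the potentials $E_A$ contribute at most $4\Lambda$ to it.

Say that a table $\psi$ has **error $\varepsilon$ at $i$** if $|\psi_i(\alpha)-\varphi_i^{[\sigma]}(\alpha)|\le\varepsilon/2$ for all $\alpha$. Substituting $\psi$ in (5) gives estimates $\hat c_i(a,b)$ that are correct within $\varepsilon$. Define the **confidence**

$$\nu_i=\max_{a\in L_i}\ \min_{b\in L_i,\,[b]\ne[a]}\hat c_i(a,b).$$

Let $g_i$ be a maximizing type, and call $[g_i]$ the **guess** for $i$. Taking $a=\sigma_i$ shows that

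$$\mu_i\le\nu_i+\varepsilon.\tag{7}$$

If the guess is wrong, then (6) gives

$$\mu_i\le c_i(\sigma_i,g_i)\le t-c_i(g_i,\sigma_i)\le t+\varepsilon-\nu_i.\tag{8}$$

Adding (7) and (8) shows that a wrong guess has $\mu_i\le t+\varepsilon$. By (D1),

$$\text{at most }K(2t+\varepsilon)\text{ objects with error }\varepsilon\text{ are guessed wrongly.}\tag{9}$$

**Halving the distance.** Put $K_1=28\Lambda K^2$ and $\eta=1/(12K)$. Suppose that a known labeling $\tau$ differs from $[\sigma]$ in at most $k$ places, where $k\ge K_1t$. We construct a constant number of labelings, one of which differs from $[\sigma]$ in at most $k/2$ places.

Guess from $\varphi^\tau$, which has error $\varepsilon=4\Lambda k$ everywhere. Let $U=\{i:\nu_i\le t+\varepsilon\}$. By (7) and (D1),

$$|U|\le K(2t+2\varepsilon)\le10K\Lambda k.$$

By (8), a wrong guess outside $U$ has $\mu_i<0$, so there are at most $Kt$ of them. Let $\rho$ be the labeling that agrees with the guesses outside $U$ and with $[\sigma]$ on $U$. Then $\varphi^\rho$ has error $4\Lambda Kt$ everywhere.

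The algorithm does not know $\rho$ on $U$, but it can approximate $\varphi^\rho$ there. For $i\in U$, group the sets $A\ni i$ according to $V=(A\setminus\{i\})\cap U$. This gives

$$\bigl(\varphi^\rho_i(\alpha)\bigr)_{i\in U,\alpha}=v_0+\sum_{d=1}^{r-1}M_dz_d,$$

where the vector $v_0$ and the matrices $M_d$ are known. A column of $M_d$ is indexed by a $d$-element set $V\subseteq U$ and a labeling of $V$. The corresponding entry of $z_d$ is $1$ if $\rho$ agrees with that labeling, and $0$ otherwise.

Each entry of $M_d$ is a sum of at most $n^{r-1-d}$ potentials, so its absolute value is at most $\Lambda n^{1-d}$. There are at most $q|U|$ rows and $(q|U|)^d$ columns. Since $|U|\le n$, the entry bound times the number of columns is at most $\Lambda q^r|U|$.

Apply Lemma 4 to each $M_d$ with $\theta=\eta/(10rq^rK\Lambda^2)$, and form all sums of $v_0$ and one output for each $d$. This produces a constant number of tables. One of them is within $\eta k$ of $\varphi^\rho$ at all but $\eta k$ objects of $U$. Apart from these exceptions, it has error $2\eta k+4\Lambda Kt$ on $U$.

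For each table, guess again on $U$ and keep the old guesses outside $U$. By (9), the number of mistakes for the good table is at most

$$Kt+\eta k+K(2t+2\eta k+4\Lambda Kt)\le3K\eta k+7\Lambda K^2t\le k/2.$$

Start from any labeling with $k=n$, and repeat this step until $k<K_1t$. There are at most $\log_2n$ rounds with constant branching. We obtain $n^{O(1)}$ labelings, one of which is within distance $K_1t$ of $[\sigma]$.

**Removing the last mistakes.** Guess from the fields of that labeling, which have error $\varepsilon=4\Lambda K_1t$. By (9), the set $W$ of wrongly guessed objects has size $O(t)$.

Rank the objects $1,\dots,n$ by increasing confidence. For $i\in W$, (8) gives $\nu_i\le t+\varepsilon+\mu_i^-$. By (7), every object ranked no later than $i$ has margin at most $t+2\varepsilon+\mu_i^-$. Thus (D1) and (D2) give

$$\sum_{i\in W}\operatorname{rank}(i)\le\sum_{i\in W}K(2t+2\varepsilon+\mu_i^-)\le K_2t^2$$

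for a constant $K_2$.

List all ways of choosing a set of objects with total rank at most $K_2t^2$ and giving them new classes. For any $x>0$, the number of ways is at most

$$e^{xK_2t^2}\prod_{j\ge1}(1+qe^{-xj})\le\exp(xK_2t^2+q/x).$$

Taking $x=1/t$ gives $2^{O(t)}$. They can be enumerated by backtracking, and one of them is $[\sigma]$.

Finally, the potentials are logarithms and must be rounded. Round them toward zero, finely enough that every finite cost in Definition 3 and in (5) changes by at most $1/n$. The argument used only (C1), (6), (D1) and (D2), and these survive with $t+2$ in place of $t$. $\square$

---

**Algorithm 1** Listing the labelings of decisive states

```
1: for each histogram m with every L_i non-empty do
2:    C ← {an arbitrary labeling};  k ← n
3:    while k ≥ K1·t do
4:       replace each member of C by its outputs under the halving step
5:       k ← k/2
6:    for each τ in C do
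7:       guess from the fields of τ and rank the objects by confidence
8:       output every labeling that differs from the guesses
         on a set of total rank at most K2·t²
```

---

### 3.3 MAP Inference

**Theorem 3.** *A MAP state of a $(\kappa,\Lambda,D)$-cohesive model can be found in deterministic time $n^{O(1)}2^{O(D)}$. The exponents do not depend on $\kappa$.*

*Proof.* A MAP state satisfies (4) with $T=B=0$. By Lemma 3, Algorithm 1 with $K=4q^2$ and $t=D+4\Lambda$ lists its labeling. Apply Lemma 2 to each listed labeling and return the best state. $\square$

### 3.4 Computing $Z$

**Theorem 4.** *For a $(\kappa,\Lambda,D)$-cohesive model and $\ell\ge1$, put*

$$t=D+4\Lambda+\frac{\ln(2n)}\kappa+\sqrt{\frac{\ell+2\ln q}\kappa}.$$

*In deterministic time $n^{O(1)}2^{O(t)}$ one can compute a set $\mathcal L_\ell$ of labelings and the exact total weight $Z_\ell$ of their states, with $(1-2^{-\ell})Z\le Z_\ell\le Z$.*

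*Proof.* Fix $a$, $b$ and a non-empty set $S$. The map $\sigma\mapsto\sigma^{S\to b}$ is injective on the states that equal $a$ on $S$. Hence, for any $x$,

$$P\bigl(\sigma=a\text{ on }S\text{ and }H(\sigma^{S\to b})-H(\sigma)>x\bigr)\le e^{-x}.$$

Take $x=|S|\ln(2n)+\ell+2\ln q$ and sum over $a$, $b$ and $S$. The total is at most $e^{-\ell}\bigl((1+\frac1{2n})^n-1\bigr)\le2^{-\ell}$.

So with probability at least $1-2^{-\ell}$, inequality (4) holds with $T=\ln(2n)/\kappa$ and $B=(\ell+2\ln q)/\kappa$. Lemma 3 and Theorem 2 give $\mathcal L_\ell$. After removing duplicates, Lemma 2 gives $Z_\ell$. $\square$

In the setting of Theorem 1(a), $\kappa$ is constant and $t=O(\log n+\sqrt\ell)$. Taking $\ell=\log^2n$ shows that the posterior is within total variation distance $n^{-\Omega(\log n)}$ of a mixture of polynomially many exchangeable models with unary evidence.

### 3.5 Marginal Inference and Sampling

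Fixing the types of objects changes only the $h_i$, so it preserves cohesion. Each probability $P(\sigma_i=a,\sigma_j=b)$ is therefore zero or a ratio of two partition functions covered by Theorem 4. The marginal of any ground atom is a known non-negative combination of these probabilities. Applying Theorem 4 with $\ell+2$ gives relative error $2^{-\ell}$.

For exact sampling, take unions so that $\mathcal L_1\subseteq\mathcal L_2\subseteq\cdots$. Put $\mathcal L_0=\emptyset$ and $Z_0=0$. Then

$$Z_\ell-Z_{\ell-1}\le2^{1-\ell}Z\le2^{2-\ell}Z_1.$$

Repeat the following round until it succeeds.

1. Draw $\ell\ge1$ with probability $2^{-\ell}$.
2. Accept with probability $2^{\ell-2}(Z_\ell-Z_{\ell-1})/Z_1$.
3. On acceptance, use Lemma 2 to sample a state with labeling in $\mathcal L_\ell\setminus\mathcal L_{\ell-1}$, in proportion to its weight.

Every state of positive probability belongs to exactly one layer, so a round outputs it with probability $e^{H(\sigma)}/(4Z_1)$. The output therefore has law $P$, and a round succeeds with probability at least $1/4$. The expected cost of a round is $n^{O(1)}\sum_\ell2^{-\ell+O(\sqrt\ell)}=n^{O(1)}$. This completes the proof of Theorem 1(a).

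### 3.6 Hard Evidence and Weak Attraction

If the evidence is random, attraction is needed only on average. This covers hard evidence with noise.

**Corollary 1.** *Fix $\mathcal J$ and $\kappa>0$. Let the $J^{ij}\in\mathcal J$ be independent, with $\mathbb E\,\Delta_{J^{ij}}(a,b;a,b)\ge2\kappa$ whenever $a\not\sim b$. With probability at least $1-1/n$, the guarantees of Theorem 1(a) hold simultaneously for all unary evidence.*

*Proof.* Let $\lambda$ bound the entries of the matrices in $\mathcal J$. By Hoeffding's inequality, for $|S|=s$ the sum in (3) is below $\kappa\binom s2$ with probability at most $e^{-cs(s-1)}$, for a constant $c>0$. Take a union bound over $a$, $b$ and the at most $n^s$ sets of each size $s>D_0$. For a suitable $D_0=O(\log n)$ the total is at most $1/n$.

For $s\le D_0$ the sum is at least $-2\lambda s^2$. Hence (C2) holds with $D=(1+4\lambda/\kappa)D_0=O(\log n)$, and Sections 3.3–3.5 apply. $\square$

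Theorem 4 slows down when $\kappa$ shrinks with $n$, as it does if weights are scaled by the domain size. When all types attract, randomization removes this dependence entirely.

**Theorem 5.** *Consider $(\kappa,\Lambda,D)$-cohesive models in which every class is a single type, $\Phi=0$ and $D=O(\log n)$. With probability at least $3/4$, $Z$ can be approximated within relative error $\epsilon$ in time polynomial in $n$ and $1/\epsilon$. The polynomial does not depend on $\kappa$.*

The proof is in the appendix. In particular, the theorem covers Potts models on the complete graph with any fixed number of colors, arbitrary fields, and arbitrary positive couplings within a constant ratio of each other, uniformly over all temperatures.

## 4 Examples

**Friends & Smokes.** The binary formulas of this MLN are

$$4.6:\ \neg\mathit{Friends}(x,y),\qquad w:\ \mathit{Smokes}(x)\wedge\mathit{Friends}(x,y)\Rightarrow\mathit{Smokes}(y).$$

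Give $\mathit{Friends}(i,j)$ the evidence factor $(p_{ij},1-p_{ij})$. If at least two values of $p_{ij}$ are permitted and $w\neq0$, the classes are the smokers and the non-smokers. Between them,

$$\Delta_{J^{ij}}(a,b;a,b)=u(p_{ij})+u(p_{ji}),\qquad u(p)=\ln\frac{(1-p)e^{4.6+w}+pe^w}{(1-p)e^{4.6+w}+p}.$$

Bui et al. use $w=1.1$ and $w=-1.1$, and their method is equally fast on both. Binary evidence separates the two. For $w=1.1$, Theorem 1(a) applies to all evidence with $p_{ij}\ge p_0$, for any fixed $p_0>0$. For $w=-1.1$, inference is NP-hard as soon as two values are permitted, however close they are.

**A critical evidence strength.** Keep $w=1.1$ and put no evidence on $\mathit{Friends}$. Instead, allow any factor on $(\mathit{Smokes}(i),\mathit{Smokes}(j))$ with logarithms in $[-s,s]$. Then $\kappa(\mathcal J)=2u(1/2)-4s$. Approximate inference is polynomial for $s<u(1/2)/2$ and NP-hard for $s>u(1/2)/2$.

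**Collective classification.** Let each object have exactly one of the topics $T_1,\dots,T_k$, where $k\ge3$. Give weight $w>0$ to each formula $T_c(x)\wedge\mathit{Link}(x,y)\Rightarrow T_c(y)$.

With hard evidence on $\mathit{Link}$, MAP inference contains multiway cut and is NP-hard. If every link has evidence $p_{ij}\ge p_0>0$, exact MAP inference takes polynomial time. By Corollary 1, it also does so with high probability when an adversary chooses the hard evidence and each atom is then flipped independently with a fixed probability $p_0\le1/2$.

## 5 Conclusion

Distinct evidence on every pair need not defeat lifted inference. Positive attraction confines the posterior to polynomially many exchangeable pieces, whatever the rank or treewidth of the evidence. Negative attraction makes even crude approximation NP-hard.

Two limitations remain. First, the degrees of our polynomials grow with $q$ and $\Lambda$, and in Theorem 4 with $1/\kappa$. We have not optimized them and make no claim of practical speed. Second, Theorem 1 does not classify MAP or approximate inference at $\kappa(\mathcal J)=0$. That case contains minimum cut, multiway cut and the approximate counting of independent sets in bipartite graphs, so its classification needs more than one parameter.

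## Appendix

### Proof of Theorem 1(b)

Given $X\in\{\pm1\}^{m\times m}$, it is NP-hard to compute $g(X)=\max_{x,y\in\{\pm1\}^m}x^{\mathsf T}Xy$ (Roth and Viswanathan 2008). We reduce from this problem.

Choose $a\not\sim a'$ and $J_1\in\mathcal J$ with $\Delta_{J_1}(a,a';a,a')=-8\gamma<0$. Since $a\not\sim a'$, there are types $b,b'$ and matrices $J_\pm\in\mathcal J$ with $\Delta_{J_\pm}(a,a';b,b')=4(u\pm v)$ and $v>0$.

Fix an integer $k\ge2$ with $\delta(k+4)>5$. Form $Y$ by stacking $X$ on $-X$, repeating each row $m^{k+3}$ times, and repeating each column $m^k$ times. By convexity of the $\ell_1$ norm,

$$\max_{x,y}x^{\mathsf T}Yy=\max_y\|Yy\|_1=2m^{2k+3}g(X).$$

Opposite rows can be given opposite signs, so some maximizer has $\sum_ix_i=0$.

Create an object for each row, restricted by unary evidence to $\{a,a'\}$. After these, create an object for each column, restricted to $\{b,b'\}$. Thus $n\le3m^{k+4}$. Encode the two choices by $x_i=\pm1$ and $y_j=\pm1$. Between row $i$ and column $j$, use $J_+$ or $J_-$ according to the sign of $Y_{ij}$. Use $J_1$ on all other pairs.

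On two-valued variables, each potential is a constant, plus linear terms, plus $\Delta/4$ times the product of the variables. Choose the unary evidence to cancel each linear coefficient to within $1$. For a known constant $C$,

$$H=C-\gamma\Bigl(\sum_i x_i\Bigr)^2+u\Bigl(\sum_i x_i\Bigr)\Bigl(\sum_j y_j\Bigr)+v\,x^{\mathsf T}Yy+O(m^{2k+2}+n).$$

The error term includes all pairs of columns. The second and third terms together are at most $u^2(\sum_j y_j)^2/(4\gamma)=O(m^{2k+2})$, and they vanish when $\sum_i x_i=0$. Also $0\le\ln Z-\max H\le n\ln q$. Therefore both $\max H$ and $\ln Z$ equal

$$C+2v\,m^{2k+3}g(X)+o(m^{2k+3}).$$

Since $n^{2-\delta}=o(m^{2k+3})$, a MAP state or the stated approximation of $Z$ determines the integer $g(X)$ for large $m$.

Now suppose that marginals can be estimated within $1/(4q)$. Fix the objects one at a time, each to the type with the largest estimated conditional probability. The true conditional probability is at least $1/(2q)$ at each step. The resulting state has $H(\sigma)\ge\ln Z-n\ln(2q)$, which again determines $g(X)$. $\square$

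### Proof of Theorem 1(c)

If there is more than one class, there are types $a,a',b,b'$ and matrices $J_\pm\in\mathcal J$ with

$$\lambda=\exp\bigl(\Delta_{J_+}(a,a';b,b')-\Delta_{J_-}(a,a';b,b')\bigr)\ne1.$$

Given a graph $(V,F)$, create an object for each edge $f$, with type $a$ if $y_f=1$ and $a'$ if $y_f=0$. After these, create an object for each vertex $v$, with type $b$ if $x_v=1$ and $b'$ if $x_v=0$. Thus $n=|V|+|F|$. Use $J_+$ between an edge and each of its endpoints, and $J_-$ on all other pairs.

Choose the unary evidence to cancel all linear terms exactly, and to contribute further factors $\zeta^{y_f}$ and $(\xi w_v)^{x_v}$, where $w_v=(1+\lambda^{-1})^{\deg v}$. Then $Z=\sum_{k,l}\xi^k\zeta^lR_{kl}Y_{kl}$. Here the $R_{kl}$ are known positive rationals between $2^{-O(n^2)}$ and $2^{O(n^2)}$, and

$$Y_{kl}=\sum_{|x|=k,\ |y|=l}\ \prod_vw_v^{x_v}\prod_{f=uv}\lambda^{y_f(x_u+x_v)}.$$

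Interpolation over $\xi,\zeta\in\{1,\dots,n+1\}$ recovers every $Y_{kl}$. Moreover,

$$\sum_l(-\lambda^{-2})^lY_{kl}=\sum_{|x|=k}\prod_vw_v^{x_v}\prod_{uv\in F}(1-\lambda^{x_u+x_v-2})=(1-\lambda^{-2})^{|F|}I_k,$$

where $I_k$ is the number of independent sets of size $k$. Counting independent sets is #P-hard (Provan and Ball 1983), so computing $Z$ is too.

We have written the integer $I_k$ as a linear combination of $(n+1)^2$ values of $Z$. The values and coefficients have magnitude at most $2^{O(n^2)}$, so relative error $2^{-\ell}$ with $\ell=O(n^2)$ suffices. An $n^{O(1)}2^{o(\sqrt\ell)}$ algorithm would solve Independent Set in time $2^{o(|V|+|F|)}$. This contradicts the Exponential Time Hypothesis (Impagliazzo, Paturi, and Zane 2001). $\square$

### Proof of Theorem 5

We add Gumbel noise to the unary potentials, as in perturb-and-MAP methods (Papandreou and Yuille 2011; Hazan and Jaakkola 2012). We then list local maxima of the perturbed model and weight them by the inverse of the pseudo-likelihood (Besag 1975),

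$$\mathrm{PL}(\sigma)=\prod_ip_i,\qquad p_i=P(\sigma_i\mid\sigma_{-i}).$$

The mean of $\ln(\mathrm{PL}/P)$ is the dual total correlation, which Austin (2019) used to study low-complexity Gibbs measures.

Assume $n,q\ge2$, and put $t=D+4\Lambda+\ln n=O(\log n)$. Write $C_i(b)=\kappa c_i(b)$, and define

$$W_{ab}(x)=\sum_{i:\sigma_i=a}\min(1,e^{x-C_i(b)}),\qquad W(x)=\sum_{a\ne b}W_{ab}(x).$$

**Lemma 5.** *There is a constant $K_0\ge1$ such that, with probability at least $1-2n^{-4}$ under $P$, we have $W(x)\le K_0(x/\kappa+t)$ for all $x\ge1$.*

*Proof.* Let $x\ge x_0=\max(1,\kappa t)$. Put $k=k(x)=\lceil4x/\kappa+D\rceil\le5x/\kappa$ and $R=20\Lambda$. Let $S\subseteq\sigma^{-1}(a)$ consist of $k$ objects with finite $C_i(b)$. Put $\sigma'=\sigma^{S\to b}$, and let $C'$ denote the costs at $\sigma'$. By (C2) and (C1) respectively,

$$P(\sigma)\le P(\sigma')\prod_{i\in S}e^{C_i(b)-2x},\qquad C_i(b)+C_i'(a)\le4\Lambda\kappa k\le Rx\quad(i\in S).$$

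Therefore

$$P(\sigma)\prod_{i\in S}\min(1,e^{x-C_i(b)})\le e^{-xk}P(\sigma')\prod_{i\in S}\min(1,e^{Rx-C'_i(a)}).$$

Sum over $(\sigma,S)$, noting that $(\sigma,S)\mapsto(\sigma',S)$ is injective. This compares the expectations of two elementary symmetric polynomials $e_k$. For numbers in $[0,1]$ with sum $s$, we have $\max(s-k,0)^k\le k!\,e_k\le s^k$. Hence, in $L^k(P)$,

$$\|W_{ab}(x)\|_k\le k+e^{-x}\|W_{ba}(Rx)\|_k.$$

Let $f(x)=\max_{a\ne b}\|W_{ab}(x)\|_{k(x)}$. Then $f\le n$ and $f(x)\le5x/\kappa+e^{-x}f(Rx)$. Iterating gives

$$f(x)\le\frac{5x}\kappa\Bigl(1+\sum_{j\ge1}R^je^{-R^{j-1}}\Bigr)=O(x/\kappa).$$

By Markov's inequality, $W(x)>eq^2f(x)$ has probability at most $e^{-k(x)}\le e^{-4x/\kappa}$. Over $x=2^jx_0$, $j\ge0$, these probabilities sum to at most $2n^{-4}$. Since $W$ is non-decreasing in $x$, the lemma follows. $\square$

Call a state of positive probability **good** if it satisfies the bound in Lemma 5. Add an independent standard Gumbel variable to each $h_i(a)$. The perturbed model is still cohesive. Run Algorithm 1 on it with parameters $(24K_0,t)$. Let $\mathcal M$ consist of the listed states of positive probability whose perturbed margins are all positive. Always $|\mathcal M|\le N$, for some $N=n^{O(1)}$.

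**Lemma 6.** *Every state of positive probability has $\Pr(\sigma\in\mathcal M)\le\mathrm{PL}(\sigma)$. Every good state has $\Pr(\sigma\in\mathcal M)\ge\mathrm{PL}(\sigma)/2$.*

*Proof.* Fix $\sigma$. Its perturbed margins $\mu_i$ are independent. By the Gumbel-max identity,

$$\Pr(\kappa\mu_i>x)=\frac{p_i}{p_i+(1-p_i)e^x}.$$

So all margins are positive with probability $\mathrm{PL}(\sigma)$, which gives the upper bound.

Condition on this event. The margins remain independent, and for $x\ge0$,

$$\Pr(\kappa\mu_i\le x)\le\min\bigl(1,(1-p_i)(e^x-1)\bigr).$$

Now $1-p_i\le\sum_{b\ne\sigma_i}\min(1,e^{-C_i(b)})$. The sum of these probabilities over $i$ is therefore at most $W(x)$ for $x\ge1$, and at most $2xW(1)$ for $x\le1$.

For a good state, the expected number of objects with $\mu_i\le y$ is thus at most $2K_0(y+t)$ for all $y\ge0$. By Chernoff's bound, this number exceeds $12K_0(y+t)$ with probability at most $2^{-12K_0(y+t)}$. The sum over integers $y\ge0$ is below $1/2$. Outside these events, $\sigma$ is $(24K_0,t)$-decisive in the perturbed model, so it is listed. $\square$

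We now return to Theorem 5.

*Proof.* Summing Lemma 6 gives $\sum_{\sigma\text{ good}}\mathrm{PL}(\sigma)\le2N$. Put $Y=\ln(\mathrm{PL}(\sigma)/P(\sigma))$, with $\sigma$ drawn from $P$. By the chain rule for entropy,

$$\mathbb EY=\sum_i\bigl(\mathrm{Ent}(\sigma_i\mid\sigma_{<i})-\mathrm{Ent}(\sigma_i\mid\sigma_{-i})\bigr)\ge0.$$

By Jensen's inequality, good states contribute at most $\ln(1+2N)$ to $\mathbb E\max(Y,0)$. The other states have total probability at most $2n^{-4}$ and satisfy $Y\le-\ln P(\sigma)$. They contribute at most $2n^{-3}\ln q+1$.

Hence $\mathbb E|Y|\le2\,\mathbb E\max(Y,0)=O(\log n)$. By Markov's inequality, there is a constant $c$ such that the set $\mathcal B$ of good states with $|Y|\le c\ln n$ has $P(\mathcal B)\ge1/2$.

Consider the estimator

$$X=\sum_{\sigma\in\mathcal M}\frac{e^{H(\sigma)}}{\mathrm{PL}(\sigma)}.$$

It can be computed in polynomial time. Polynomially many bits of each Gumbel variable decide the signs of all margins of all $q^n$ states, except with exponentially small probability.

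Lemma 6 gives $\mathbb EX\le Z$ and $\mathbb E|\mathcal M\cap\mathcal B|\ge n^{-c}/4$. So $\mathcal M$ meets $\mathcal B$ with probability at least $n^{-c}/(4N)$, and in that case $X\ge n^{-c}Z$. The sum of $M=\lceil12Nn^c\rceil$ independent copies of $X$ therefore lies between $n^{-c}Z$ and $10MZ$ with probability at least $1-e^{-3}-1/10>3/4$.

This approximates $Z$ within a polynomial factor. Sinclair and Jerrum (1989) proved that, for a self-reducible counting problem, any randomized polynomial-time approximation within a polynomial factor yields a fully polynomial randomized approximation scheme. Our problem is self-reducible, because fixing a type changes only the $h_i$ and rational weights become multiplicities after clearing denominators. $\square$
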